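# A solvability criterion for a class of convex polynomial semi-infinite problems with noncompact polyhedral index sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semi-infinite problems with a convex polynomial cost and polyhedral, possibly unbounded, index sets. The constraints have the form $a(z)+t^\top G(z)\le\psi(t)$. The left-hand side is a convex polynomial in the decision variable $z$, and $\psi$ is any polynomial of degree at most three in the index $t$. We prove that, for a feasible problem of this class, solvability is equivalent both to boundedness from below and to the consistency of a multiplier equation. Attainment can fail if the degrees in $t$ are raised or if an index set is not polyhedral. For the quadratic problems of Kostyukova, Tchemisova and Kurdina, the result replaces their sufficient existence condition by a necessary and sufficient one. It also settles their conjecture, which is true when their weight polytope is a point and false in general.

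**Keywords** Semi-Infinite Programming (SIP), Frank–Wolfe theorem, convex polynomial, cubic programming, exact penalty.

**AMS 2010 subject classifications** 90C20, 90C25, 90C34, 90C46.

## 1. Introduction

A problem of Semi-infinite Programming (SIP) has finitely many variables and infinitely many constraints:
$$\min_{z\in\mathbb R^N} f_0(z)\quad\text{s.t.}\quad f(z,t)\le 0\quad\forall t\in T.$$
Such models are common in approximation, design and sensitivity analysis [7, 13]. Their optimal value may be finite and not attained, even when the data are affine in $z$ and $T$ is a segment. If $T$ is not compact, the *lower level problem* $\sup_{t\in T}f(z,t)$ may also be unbounded or have no solution.

For finitely many constraints, much is known about attainment. Frank and Wolfe [11] proved that a quadratic function bounded below on a polyhedron attains its infimum there. Andronov, Belousov and Shironin [2] extended this to cubic functions (see also [15]). Attainment also holds for convex quadratic programs with convex quadratic constraints [18] and, more generally, for convex polynomial programs [4]. Recently, Lee, Li and Pham [17] proved it for a quadratic cost on a polyhedron with one further convex polynomial constraint. Boundedness criteria for finite convex systems appear in [21]. The general theorems of [5, 19] reduce attainment to asymptotic properties of the feasible set, which still have to be verified for a given infinite system.

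The closest work is that of Kostyukova, Tchemisova and Kurdina [16]. They considered convex quadratic SIP problems whose lower level minimizes a copositive quadratic function over a polyhedral cone. They proved that a feasible problem is solvable if a certain inequality holds strictly for all nonzero recession directions. They also conjectured, with reservations, that the nonstrict inequality suffices.

In this paper we obtain a necessary and sufficient existence condition for a larger class. The index sets are arbitrary polyhedra, the degree in the decision variable is arbitrary, and the lower level may be a nonconvex cubic problem. The terms involving the decision variable must be affine in the index. The resulting theorem extends both the existence theorem of [16] and the attainment theorem of [4], and we show that its degree restrictions are sharp.

Section 2 states the problems, and Section 3 studies the lower level. Section 4 contains the existence theorem and the answer to the conjecture. Optimality conditions follow in Section 5, examples showing sharpness in Section 6, and conclusions in Section 7. The Appendix proves Proposition 1, on which the main results rest.

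## 2. Problem statement

Consider the problem
$$\min_{z\in\mathbb R^N}f_0(z)\quad\text{s.t.}\quad f_\nu(z,t):=a_\nu(z)+t^\top G_\nu(z)-\psi_\nu(t)\le0\quad\forall t\in T_\nu,\ \ \nu=1,\dots,m, \tag{1}$$
under the following assumptions:

1) each $T_\nu\subset\mathbb R^{p_\nu}$ is a nonempty polyhedron;
2) $f_0$, $a_\nu$ and the components of $G_\nu$ are polynomials, and the functions $f_0$ and $f_\nu(\cdot,t)$, $t\in T_\nu$, are convex on $\mathbb R^N$;
3) each $\psi_\nu$ is a polynomial of degree at most three.

Denote the feasible set by $Z$. An ordinary convex polynomial inequality is obtained with $T_\nu=\{0\}$.

We next recall the problem of [16]. Let $J$, $S_*$, $S$ be finite sets with $S_*\cap S=\emptyset$, and put
$$\mathcal X=\{x\in\mathbb R^n: q_j^\top x+\omega_j=0,\ j\in S_*;\ \ q_j^\top x+\omega_j\le0,\ j\in S\}.$$
For $j\in J$, let $K(j)=\{t\in\mathbb R^p:B_jt\le0\}$ and
$$\Omega_j(x)=\tfrac12x^\top\bar W_jx+\bar d_j^\top x+\bar r_j,\qquad \Psi_j(x,t)=\tfrac12t^\top D_jt+(c_j-A_j^\top x)^\top t .$$
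The matrices $W_0$, $\bar W_j$ are symmetric positive semidefinite. The matrices $D_j$ are symmetric, with $t^\top D_jt\ge0$ on $K(j)$. The set of weights
$$Y=\Big\{y\in\mathbb R^J:\ \sum_{j\in J}g_jy_j=c,\ y\ge0\Big\}$$
is nonempty and bounded, with vertices $y^{(i)}$, $i\in I$. As in [16, (8)], no coordinate vanishes identically on $Y$. Problem (7) of [16] is
$$\begin{aligned}&\min_{x\in\mathcal X,\ \rho,\ \beta}\ \tfrac12x^\top W_0x+d_0^\top x+\beta\\ \text{s.t.}\quad&\sum_{j\in J}y^{(i)}_j\big(\Omega_j(x)-\rho_j\big)\le\beta,\ \ i\in I;\qquad \rho_j\le\Psi_j(x,t)\ \ \forall t\in K(j),\ j\in J.\end{aligned}\tag{2}$$
It has the form (1) with $z=(x,\rho,\beta)$. Define
$$d(y)=d_0+\sum_{j\in J}y_j\bar d_j,\qquad \mathcal Q=\Big\{\sum_{j\in S_*\cup S}\eta_jq_j:\ \eta_j\ge0,\ j\in S\Big\},$$
$$\Delta K(j)=\{\tau\in K(j):\tau^\top D_j\tau=0\},$$
$$\Delta X=\{v:\ q^\top v\le0\ \forall q\in\mathcal Q;\ \ W_0v=0;\ \ \bar W_jv=0,\ v^\top A_jt\le0\ \forall t\in K(j),\ j\in J\}.$$
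By Farkas' lemma and semidefiniteness, $\Delta X$ is the cone (13) of [16]. Consider the conditions

- **(A)** some $\bar x\in\mathcal X$ satisfies $(c_j-A_j^\top\bar x)^\top\tau\ge0$ for all $\tau\in\Delta K(j)$, $j\in J$;
- **(B)** $\max_{y\in Y}d(y)^\top v>0$ for all $v\in\Delta X\setminus\{0\}$;
- **(B′)** $\max_{y\in Y}d(y)^\top v\ge0$ for all $v\in\Delta X$.

Theorem 1 of [16] says that (A) and (B) imply solvability of (2). The conjecture in [16, Section 4.2] is that (A) and (B′) already do so.

Our aims are:

- to characterize solvability of (1), and hence of (2);
- to decide the conjecture;
- to derive optimality conditions for (1);
- to determine whether the class (1) can be enlarged.

## 3. The lower level problem and limiting constraints

Let $T\subset\mathbb R^p$ be a nonempty polyhedron with recession cone $0^+T$, and let $\psi$ be a polynomial. Write $\psi_u(t)=\psi(t)-u^\top t$. Call $\tau\in0^+T$ *flat* if $s\mapsto\psi(t+s\tau)$ is affine for some $t\in T$. Let $\Delta T$ be the set of flat directions. For $\tau\in\Delta T$, put
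$$b(\tau)=\inf\{\psi(t+\tau)-\psi(t):\ t\in T,\ \ s\mapsto\psi(t+s\tau)\text{ is affine}\}.$$
An affine function bounded below on a ray has nonnegative slope. Hence
$$\inf_T\psi_u>-\infty\quad\Longrightarrow\quad u^\top\tau\le b(\tau)\ \ \forall\tau\in\Delta T. \tag{3}$$
In particular, $b$ is finite on $\Delta T$ if $\psi$ has an affine minorant on $T$.

**Proposition 1.** *Let $\psi$ have degree at most three and an affine minorant on $T$. Then there exist a finite set $E\subset\Delta T$ and a closed set $C\subset T$ such that:*

*(i) for every $M\ge0$, the set $\{t\in C:\psi(t)\le M(1+\|t\|)\}$ is compact;*

*(ii) if $u^\top\tau\le b(\tau)$ for all $\tau\in E$, then $\psi_u$ attains its minimum over $T$ at a point of $C$.*

The proof is in the Appendix. Together with (3), the proposition shows that $\{u:\inf_T\psi_u>-\infty\}$ is a polyhedron. For quadratic functions on polyhedral cones this is known [19, Lemma 3]; see also [10]. For a fixed $u$, attainment is the theorem of [2], and unboundedness is known to occur along a ray [6]. Zeros of nonnegative cubic forms on polyhedral cones are studied in [3]. What we need is that one pair $E$, $C$ serves for all $u$.

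**Lemma 1.** *Let $\phi$ be a polynomial of degree at most three that is bounded below on a polyhedron $P$. Let $\ell$ be affine and nonnegative on $P$. If $\phi\ge0$ on $P'=\{t\in P:\ell(t)=0\}$, then $\phi+s\ell\ge0$ on $P$ for all sufficiently large $s$.*

*Proof.* We may assume $P\ne\emptyset$. Take $C$ from Proposition 1 for the pair $(P,\phi)$. The set $C_-=\{t\in C:\phi(t)\le0\}$ is compact.

For $s\ge0$, the function $\phi+s\ell$ is bounded below on $P$. By (3) and (ii), it attains its minimum over $P$ at a point of $C$. If this minimum is negative, that point lies in $C_-$. So it suffices to prove the inequality on $C_-$.

If $P'=\emptyset$, then $\ell$ has a positive lower bound on $C_-$, and the claim follows. Otherwise we use the usual exact penalty argument (cf. [8]). Let $\pi$ be the metric projection onto $P'$. Hoffman's error bound [14] gives $\kappa$ such that $\|t-\pi(t)\|\le\kappa\ell(t)$ for $t\in P$. Let $M$ be a Lipschitz constant of $\phi$ on a ball containing $C_-\cup\pi(C_-)$. For $t\in C_-$,
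$$\phi(t)\ge\phi(\pi(t))-M\kappa\ell(t)\ge-M\kappa\ell(t).$$
Thus every $s\ge M\kappa$ works. $\square$

Return to problem (1), and suppose that each $\psi_\nu$ has an affine minorant on $T_\nu$. This is automatic if $Z\neq\emptyset$. Let $\Delta T_\nu$, $b_\nu$, $E_\nu$, $C_\nu$ be the objects above for $(T_\nu,\psi_\nu)$. Define the *limiting constraint functions*
$$f^\infty_\nu(z,\tau)=\tau^\top G_\nu(z)-b_\nu(\tau),\qquad\tau\in\Delta T_\nu .$$
Let $\mathcal F$ be the family of all functions $f_\nu(\cdot,t)$, $t\in T_\nu$, and $f_\nu^\infty(\cdot,\tau)$, $\tau\in\Delta T_\nu$, for $\nu=1,\dots,m$. We record three facts.

- Every member of $\mathcal F$ is a convex polynomial. Indeed, $\tau^\top G_\nu$ is the pointwise limit, as $s\to\infty$, of the convex functions $s^{-1}\big(a_\nu+(t+s\tau)^\top G_\nu\big)$, where $t\in T_\nu$.
- Every member of $\mathcal F$ is nonpositive on $Z$. For the limiting functions, apply (3) with $u=G_\nu(z)$.
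- In problem (2), $\psi_j(t)=\frac12t^\top D_jt+c_j^\top t$, and the flat directions form the set $\Delta K(j)$. Moreover, $b_j(\tau)=c_j^\top\tau$: the ray from the origin gives "$\le$", and (3) with $u=c_j$ gives "$\ge$". By (3) and Proposition 1, condition (A) is equivalent to feasibility of (2), as already noted in [16].

## 4. Existence of optimal solutions

### 4.1. Necessary and sufficient conditions

The main result of the paper is the following.

**Theorem 1.** *Suppose that assumptions 1)–3) hold and $Z\ne\emptyset$. Then the following statements are equivalent:*

*(a) problem (1) has an optimal solution;*

*(b) $f_0$ is bounded below on $Z$;*

*(c) there exist a point $\hat z\in\mathbb R^N$, not necessarily feasible, functions $\varphi_1,\dots,\varphi_r\in\mathcal F$ with $0\le r\le N$, and numbers $\lambda_i\ge0$ such that*
$$\nabla f_0(\hat z)+\sum_{i=1}^r\lambda_i\nabla\varphi_i(\hat z)=0. \tag{4}$$
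*When they hold, the optimal value is the supremum of $\inf_{z\in\mathbb R^N}\big(f_0+\sum_i\lambda_i\varphi_i\big)(z)$ over all finite nonnegative combinations of members of $\mathcal F$.*

We first prove a theorem of the alternative that needs no assumption on recession directions.

**Lemma 2.** *Let 1)–3) hold, and let each $\psi_\nu$ have an affine minorant on $T_\nu$. If $Z=\emptyset$, then some finite nonnegative combination of members of $\mathcal F$ is at least $1$ on all of $\mathbb R^N$.*

The proof discards the constraints that decrease along a recession direction. This device comes from the theory of finite systems [4, 18, 21]. There, a long step along the direction restores the discarded constraints. In an infinite system the slopes can be arbitrarily close to zero, so such a step need not exist. Lemma 1 and the limiting constraints show that it does exist for (1).

We use two facts from convex analysis. A vector $v$ is a *recession direction* of a convex function $\varphi$ if $s\mapsto\varphi(z+sv)$ is nonincreasing for every $z$. If $\varphi$ is a convex polynomial, this function of $s$ must be affine. Its slope is the value of the recession function at $v$, so it does not depend on $z$ [22, Theorem 8.5]. Hence
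$$\varphi(z+sv)=\varphi(z)+s\nabla\varphi(0)^\top v\quad\forall z,s,\qquad\text{and}\qquad\nabla\varphi(0)^\top v\le0. \tag{5}$$

The second fact is a case of [22, Theorem 21.3].

**(R)** *Suppose that a family of finite convex functions on $\mathbb R^N$ has no common nonzero recession direction in a subspace $V$, and that no point of $V$ makes all of them nonpositive. Then some finite nonnegative combination of them is at least $1$ on $V$.*

*Proof of Lemma 2.* Consider subfamilies $\mathcal G\subset\mathcal F$ consisting of a finite set $\mathcal E$ together with all $f_\nu(\cdot,t)$, $t\in P_\nu$, where $P_\nu\subset T_\nu$ are possibly empty polyhedra. Call such a subfamily *admissible* if, for every $z$,
$$\varphi(z)\le0\ \ \forall\varphi\in\mathcal E\quad\Longrightarrow\quad f_\nu(z,\cdot)\text{ is bounded above on }P_\nu\text{ for all }\nu. \tag{6}$$
Call it *inconsistent* if no point makes all its members nonpositive.

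The choice $P_\nu=T_\nu$ and $\mathcal E=\{f_\nu^\infty(\cdot,\tau):\tau\in E_\nu,\ \nu=1,\dots,m\}$ is admissible by Proposition 1(ii). It is inconsistent because $Z=\emptyset$. Among all admissible inconsistent subfamilies, fix one, $\mathcal G$, for which the subspace
$$L(\mathcal G)=\{v:\ \varphi(z+sv)=\varphi(z)\ \ \forall z\in\mathbb R^N,\ s\in\mathbb R,\ \varphi\in\mathcal G\}$$
has the largest dimension.

We claim that every common recession direction $v$ of $\mathcal G$ lies in $L(\mathcal G)$. Suppose that $v\notin L(\mathcal G)$, and put $\ell_\nu(t)=-\nabla_zf_\nu(0,t)^\top v$. This function is affine in $t$. By (5),
$$f_\nu(z+sv,t)=f_\nu(z,t)-s\ell_\nu(t),\qquad\ell_\nu(t)\ge0,\qquad t\in P_\nu. \tag{7}$$
Let $\mathcal G'$ be the subfamily given by
$$\mathcal E'=\{\varphi\in\mathcal E:\nabla\varphi(0)^\top v=0\},\qquad P'_\nu=\{t\in P_\nu:\ell_\nu(t)=0\}.$$
Then $L(\mathcal G')$ contains both $L(\mathcal G)$ and $v$.

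Let $z$ make all members of $\mathcal E'$ nonpositive. Since $\mathcal E$ is finite, (5) shows that $z^1=z+s_1v$ makes all members of $\mathcal E$ nonpositive for some large $s_1$. By (6), $f_\nu(z^1,\cdot)$ is bounded above on $P_\nu$. By (7), it equals $f_\nu(z,\cdot)$ on $P'_\nu$. Hence $\mathcal G'$ is admissible.

By the maximality of $\dim L(\mathcal G)$, the subfamily $\mathcal G'$ is consistent. Take $z$ making all its members nonpositive, and form $z^1$ as above. The polynomial $\phi_\nu=-f_\nu(z^1,\cdot)$ has degree at most three, is bounded below on $P_\nu$, and is nonnegative on $P'_\nu$. By Lemma 1 and (7), for large $s\ge0$,
$$f_\nu(z^1+sv,t)=-\big(\phi_\nu(t)+s\ell_\nu(t)\big)\le0\qquad\forall t\in P_\nu,\ \ \nu=1,\dots,m.$$
The members of $\mathcal E$ remain nonpositive at $z^1+sv$. So $\mathcal G$ is consistent, a contradiction. The claim follows.

Now (R), with $V=L(\mathcal G)^\perp$, gives a finite nonnegative combination of members of $\mathcal G$ that is at least $1$ on $V$. This combination is invariant under translations by $L(\mathcal G)$. It is therefore at least $1$ everywhere. $\square$

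*Proof of Theorem 1.* Let $f^*=\inf_Zf_0$. Suppose that $\alpha\in\mathbb R$ is such that no $z\in Z$ satisfies $f_0(z)\le\alpha$. Append the constraint $f_0-\alpha\le0$ to (1) and apply Lemma 2. We obtain
$$\mu_0(f_0-\alpha)+\sum_i\mu_i\varphi_i\ge1\quad\text{on }\mathbb R^N,$$
where the sum is finite, $\varphi_i\in\mathcal F$, and $\mu_0,\mu_i\ge0$. Evaluating at a point of $Z$ shows that $\mu_0>0$. With $\lambda_i=\mu_i/\mu_0$,
$$\Lambda:=f_0+\sum_i\lambda_i\varphi_i\ \ge\ \alpha+1/\mu_0\quad\text{on }\mathbb R^N. \tag{8}$$
Since $\Lambda\le f_0$ on $Z$, this gives $f^*>\alpha$.

(a)⇔(b). Clearly (a) implies (b). If $f^*$ were finite and not attained, we could take $\alpha=f^*$ above and obtain $f^*>f^*$.

(b)⇒(c). Take any $\alpha<f^*$. The convex polynomial $\Lambda$ in (8) is bounded below. By the implication (b)⇒(a), applied without constraints, it has a minimizer $\hat z$. Then $\nabla\Lambda(\hat z)=0$. Carathéodory's theorem for cones reduces the number of terms to at most $N$.

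(c)⇒(b). By (4), $\hat z$ minimizes the convex function $f_0+\sum_i\lambda_i\varphi_i$, which does not exceed $f_0$ on $Z$.

Finally, every function $f_0+\sum_i\lambda_i\varphi_i$ has infimum at most $f^*$, and (8) holds for every $\alpha<f^*$. This proves the formula for the optimal value. $\square$

For problem (2), the criterion is explicit.

**Theorem 2.** *Problem (2) has an optimal solution if and only if it satisfies (A) and the following condition:*

**(C)** *there exist $y\in Y$, $\hat x\in\mathbb R^n$, $q\in\mathcal Q$, and $t_j\in K(j)$, $\tau_j\in\operatorname{conv}\Delta K(j)$, $j\in J$, such that*
$$\Big(W_0+\sum_{j\in J}y_j\bar W_j\Big)\hat x+d(y)+\sum_{j\in J}A_j(y_jt_j+\tau_j)+q=0. \tag{9}$$
*If (A) holds and (C) fails, the cost is unbounded below on the feasible set.*

*Proof.* Condition (A) is feasibility, so it remains to write out (4). Let $\lambda_i$ be the multipliers of the constraints indexed by $i\in I$. Let $\mu_{kj}$ be those of finitely many indices $t_{kj}\in K(j)$.

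The $\beta$-component of (4) reads $\sum_i\lambda_i=1$, so $y=\sum_i\lambda_iy^{(i)}$ lies in $Y$. The $\rho_j$-component reads $\sum_k\mu_{kj}=y_j$. Hence $\sum_k\mu_{kj}t_{kj}=y_jt_j$ for some $t_j\in K(j)$. In the $x$-component, the limiting constraints contribute $\sum_jA_j\tau_j$ with $\tau_j$ in the convex cone $\operatorname{conv}\Delta K(j)$. The constraints defining $\mathcal X$ contribute some $q\in\mathcal Q$. Thus the $x$-component is (9).

Conversely, given (9), write $y$ as a convex combination of vertices, give $t_j$ the multiplier $y_j$, and write $\tau_j$ as a finite sum of elements of $\Delta K(j)$. This yields an equation of the form (4), which Carathéodory's theorem shortens to at most $N$ terms. Theorem 1 completes the proof. $\square$

We add three remarks.

1. Theorem 1 still applies to (2) when $Y$ is replaced by any nonempty polyhedron in $\mathbb R^J_+$, with the first constraint imposed for all $y\in Y$. One may also allow arbitrary nonempty polyhedra $K(j)$, convex polynomials $\Omega_j$, and arbitrary cubic terms in $t$ alone in $\Psi_j$.
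2. Every linear image $\Pi Z$ is closed. Indeed, for $w$ in its closure, apply Theorem 1 to the cost $\|\Pi z-w\|^2$.
3. The limiting constraints cannot be omitted from (c). The problem $\min z_1$ subject to $tz_1-z_2\le0$ for all $t\in\mathbb R$ is solvable. However, $(1,0)+\sum_i\lambda_i(t_i,-1)=0$ has no solution with $\lambda_i\ge0$.

### 4.2. The conjecture on the relaxed condition

**Theorem 3.** *Consider problem (2) under the assumptions of Section 2.*

*(i) If $Y$ is a single point, the problem is solvable if and only if (A) and (B′) hold.*

*(ii) If $Y$ has more than one point and $n\ge2$, the remaining data can be chosen so that (A) and (B′) hold but the cost is unbounded below.*

*(iii) Deciding solvability is NP-hard, even for rational instances with $n=|J|=2$ that satisfy (A) and (B′). Here the index dimension $p$ is part of the input.*

*Proof.* (i) The cone $\Delta X$ is the polar of the polyhedral cone
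$$\mathcal N=\mathcal Q+\operatorname{Im}W_0+\sum_{j\in J}\operatorname{Im}\bar W_j+\sum_{j\in J}A_jK(j).$$
So, for $Y=\{y\}$, condition (B′) means that $-d(y)\in\mathcal N$. All $y_j$ are positive. Hence $y_jK(j)+\operatorname{conv}\Delta K(j)=K(j)$ and, by semidefiniteness,
$$\operatorname{Im}\Big(W_0+\sum_jy_j\bar W_j\Big)=\operatorname{Im}W_0+\sum_j\operatorname{Im}\bar W_j .$$
Thus (B′) is equivalent to (C), and Theorem 2 applies.

(ii) A line through two points of $Y$ satisfies the equations defining $Y$. Since $Y$ is bounded, the line leaves $Y$ at a point where some coordinate $y_{j_0}$ vanishes. Put $\bar y=\max_Yy_{j_0}$.

Take $\mathcal X=\mathbb R^n$, $p=1$, all $K(j)=\mathbb R_+$, the cost $x_1+\beta$, and
$$\Omega_{j_0}(x)=-x_2,\qquad\Psi_{j_0}(x,t)=\tfrac12t^2+x_1t,\qquad\Omega_j=0,\ \ \Psi_j=0\ \ (j\ne j_0).$$
Condition (A) holds with $\bar x=0$. Further, $\Delta X=\{v:v_1\ge0\}$, and on this cone
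$$\max_{y\in Y}d(y)^\top v=v_1+\bar y\max\{0,-v_2\}\ge0 .$$
So (B′) holds. For $s>0$, set $x_1=-s$, $x_2=s^2/2$, $\rho_{j_0}=-s^2/2$, and set all other variables to zero. This point is feasible and has cost $-s$.

(iii) The NP-complete PARTITION problem [12] asks whether given positive integers $w_1,\dots,w_r$ admit signs $\sigma_i=\pm1$ with $\sum_iw_i\sigma_i=0$. Use the construction in (ii) with $n=2$ and $Y=\{y\in\mathbb R^2_+:y_1+y_2=1\}$. Replace both cones $K(j)$ by
$$K=\Big\{(t_0,\dots,t_r):\ |t_i|\le t_0,\ i=1,\dots,r;\ \ \sum_{i=1}^rw_it_i=0\Big\},$$
and put
$$\Psi_{j_0}(x,t)=\theta(t)+x_1t_0,\qquad\theta(t)=rt_0^2-\sum_{i=1}^rt_i^2 .$$
The form $\theta$ is nonnegative on $K$. Since $t_0\ge0$ on $K$ and $(1,0,\dots,0)\in K$, the cone $\Delta X$ is unchanged. Conditions (A) and (B′) hold as before.

If suitable signs exist, then $(1,\sigma)\in\Delta K(j_0)$. Every feasible point therefore has $x_1\ge0$. The vertex with $y_{j_0}=0$ gives $\beta\ge0$. Hence the origin is optimal.

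Otherwise, $\theta$ is positive on the compact set $K\cap\{t_0=1\}$. So $\theta(t)\ge\delta t_0^2/2$ on $K$ for some $\delta>0$. The point with $x_1=-s$, $x_2=-\rho_{j_0}=s^2/(2\delta)$ and all other variables zero is then feasible, with cost $-s$. Thus the problem is solvable exactly when the PARTITION instance is. $\square$

By Theorem 1, the conjecture can fail only through unboundedness, never through a finite value that is not attained. By (iii), unless P = NP, no condition checkable in polynomial time can replace (C) in Theorem 2.

## 5. Optimality conditions for problem (1)

Proposition 1 also yields a multiplier rule for cubic lower level problems.

**Theorem 4.** *Let 1)–3) hold. Suppose that there is $\bar z\in Z$ such that, for each $\nu$, either the $\nu$-th constraint is a single affine inequality or $\sup_{t\in T_\nu}f_\nu(\bar z,t)<0$. Suppose also that, for each $\nu$, either $G_\nu$ is affine or $T_\nu$ is bounded. Then $z^0\in Z$ is optimal if and only if (4) holds with $\hat z=z^0$, $r\le N$, $\lambda_i\ge0$, and functions $\varphi_i\in\mathcal F$ satisfying $\varphi_i(z^0)=0$.*

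*Proof. Necessity.* Let $U$ be the closed unit ball around $z^0$, and fix $\bar t_\nu\in T_\nu$. Suppose that $z\in U$ satisfies $f_\nu^\infty(z,\tau)\le0$ for all $\tau\in E_\nu$. By Proposition 1(ii), $f_\nu(z,\cdot)$ attains its maximum over $T_\nu$ at some $t\in C_\nu$. This point satisfies
$$\psi_\nu(t)\le\psi_\nu(\bar t_\nu)+G_\nu(z)^\top(t-\bar t_\nu)\le M(1+\|t\|),$$
with $M$ independent of $z\in U$. By Proposition 1(i), it lies in a fixed nonempty compact set $C_\nu^0\subset T_\nu$.

The functions $h_\nu(z)=\max_{t\in C^0_\nu}f_\nu(z,t)$ are finite and convex. Within $U$, the set $Z$ is described by the finite system
$$h_\nu(z)\le0,\qquad f_\nu^\infty(z,\tau)\le0\ \ \forall\tau\in E_\nu,\qquad\nu=1,\dots,m. \tag{10}$$
So $z^0$ is a local, and hence global, minimizer of $f_0$ subject to (10).

By hypothesis, the limiting constraints are affine. The point $\bar z$ satisfies (10), strictly in all nonaffine constraints. The Kuhn–Tucker theorem [22, Theorems 28.2 and 28.3] therefore expresses $-\nabla f_0(z^0)$ as a nonnegative combination of subgradients of active constraints of (10). By Danskin's formula [9], $\partial h_\nu(z^0)$ is the convex hull of the vectors $\nabla_zf_\nu(z^0,t)$ over the maximizers $t\in C_\nu^0$. Carathéodory's theorem now gives the required equation.

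*Sufficiency.* The point $z^0$ minimizes $\Lambda=f_0+\sum_i\lambda_i\varphi_i$. Hence $f_0(z)\ge\Lambda(z)\ge\Lambda(z^0)=f_0(z^0)$ for all $z\in Z$. $\square$

A feasible problem (2) satisfies these hypotheses: decrease each $\rho_j$ by one and increase $\beta$ sufficiently. In that case Theorem 4 gives the multiplier rule of [16, Theorem 2], apart from the bound on the number of indices stated there. The idea of attaching multipliers to the directions in $\Delta K(j)$ is due to [16].

## 6. Examples

Each example below drops one restriction of problem (1) and has a finite value that is not attained.

**Example 1 (coupling quadratic in the index).** This example is from [7, Example 5.101] and is also discussed in [16]:
$$\min z_2\quad\text{s.t.}\quad 2t-t^2z_1-z_2\le0\quad\forall t\in[0,1].$$
The index $t=0$ gives $z_2\ge0$, and the points $(k,1/k)$, $k\ge1$, are feasible. The equality $z_2=0$ would require $z_1\ge2/t$ for all $t\in(0,1]$. So the value $0$ is not attained.

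**Example 2 (quartic lower level).** Consider
$$\min z_1\quad\text{s.t.}\quad 3t_1t_2-t_1^2t_2^2-z_1t_1-z_2t_2\le0\quad\forall t\in\mathbb R^2_+ .$$
The indices $(s,1/s)$ give $sz_1+z_2/s\ge2$ for all $s>0$. This forces $z_1,z_2>0$ and $z_1z_2\ge1$. Conversely, for such $z$ and $w=\sqrt{t_1t_2}$, we have $z_1t_1+z_2t_2\ge2w$. The constraint function is then at most
$$3w^2-w^4-2w=-w(w-1)^2(w+2)\le0 .$$
Thus the feasible set is $\{z>0:z_1z_2\ge1\}$, and the value $0$ is not attained.

**Example 3 (any nonpolyhedral closed convex index set).** Let $T\subset\mathbb R^p$ be nonempty, closed, convex and not a polyhedron. Put
$$Z=\{(u,\alpha):\ u^\top t+\alpha\le0\ \ \forall t\in T\}.$$
This cone is not polyhedral, since otherwise its finitely many generators would describe $T$ by finitely many inequalities. Mirkil's theorem [20] (see [19, Lemma 1 and Corollary 6]) says that a closed convex cone whose orthogonal projections are all closed is polyhedral. Hence some projection $\Pi Z$ is not closed. For $w\in\overline{\Pi Z}\setminus\Pi Z$, the cost $\|\Pi z-w\|^2$ does not attain its infimum $0$ on $Z$.

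Examples 1 and 2 lead to a complete classification by degrees. The *bidegree* of a monomial is the pair (degree in $z$, degree in $t$). Let $\Gamma\subset\mathbb Z_+^2$ contain $(1,1)$ and, with each pair, all componentwise smaller pairs. Let $\mathcal P(\Gamma)$ be the class of SIP problems with a convex polynomial cost and finitely many constraints $f_\nu(z,t)\le0$, $t\in T_\nu$. Here each $T_\nu$ is a nonempty polyhedron, and each $f_\nu$ is a polynomial, convex in $z$ for $t\in T_\nu$, with all bidegrees in $\Gamma$.

**Corollary 1.** *Every problem in $\mathcal P(\Gamma)$ with a finite optimal value is solvable if and only if $\Gamma$ contains neither $(1,2)$ nor $(0,4)$.*

*Proof.* If both pairs are absent, each bidegree in $\Gamma$ is $(i,0)$, $(i,1)$, $(0,2)$ or $(0,3)$. The problems then have the form (1), and Theorem 1 applies. Otherwise, $\mathcal P(\Gamma)$ contains Example 1 or Example 2. $\square$

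## 7. Conclusion

Under assumptions 1)–3), a feasible problem (1) is either solvable or unbounded, and equation (4) decides which case occurs. Among the classes $\mathcal P(\Gamma)$, this is the largest one in which finite values are always attained.

For the problem of Kostyukova, Tchemisova and Kurdina, solvability is equivalent to conditions (A) and (C). For a given $Y$ and $n\ge2$, their conjecture holds for all choices of the remaining data exactly when $Y$ is a single point.

## Appendix

The induction over facets below follows the pattern of [11]. We also use the region where the Hessian of a cubic is positive semidefinite, which is central to the study of local minima in [1].

*Proof of Proposition 1.* We use induction on $\dim T$. If $T$ is a point, take $E=\emptyset$ and $C=T$.

Let $\dim T\ge1$. An injective affine parametrization $t=t^0+Q\xi$ of the affine hull of $T$ preserves flat directions, their values $b$, and property (i). It replaces $u$ by $Q^\top u$. We may therefore assume that $\dim T=p$. The boundary of $T$ is then the union of finitely many facets, with none if $T=\mathbb R^p$.

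For a nonempty polyhedron $F\subset T$ of smaller dimension, let $E_F$ and $C_F$ be given by the induction hypothesis. Let $b_F$ be the function $b$ formed for $F$. Every ray in $F$ is a ray in $T$, so $\Delta F\subset\Delta T$ and $b\le b_F$ on $\Delta F$. Consequently,
$$u^\top\tau\le b(\tau)\ \ \forall\tau\in E_F\quad\Longrightarrow\quad\psi_u\text{ attains its minimum over }F\text{ in }C_F. \tag{11}$$
Property (i) is preserved under finite unions. Write $H(t)=\nabla^2\psi(t)$. There are two situations.

**Situation I.** *Some $\tau\in0^+T\setminus\{0\}$ satisfies $\tau^\top H(t)\tau=0$ for all $t\in\mathbb R^p$.*

Then $\psi$ is affine on every line parallel to $\tau$, so $\tau\in\Delta T$. If $u^\top\tau\le b(\tau)$, the function $s\mapsto\psi_u(t+s\tau)$ is nondecreasing on $\mathbb R$ for every $t\in T$.

Suppose first that $-\tau\notin0^+T$. Moving from any $t\in T$ in the direction $-\tau$, we reach a facet without increasing $\psi_u$. By (11), the sets
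$$E=\{\tau\}\cup\bigcup_FE_F,\qquad C=\bigcup_FC_F,$$
with $F$ running over the facets, have the required properties.

Suppose now that $-\tau\in0^+T$. Then $-\tau\in\Delta T$ too. The inequalities $u^\top\tau\le b(\tau)$ and $-u^\top\tau\le b(-\tau)$ make $\psi_u$ constant on each line $t+\mathbb R\tau$, $t\in T$. Each such line meets $F=\{t\in T:\tau^\top t=0\}$. By (11), we can take $E=\{\tau,-\tau\}\cup E_F$ and $C=C_F$.

**Situation II.** *No such $\tau$ exists.*

Let $\mathbb E$ be the identity matrix. We first show that a sequence $t^k\in T$ is bounded whenever, for some $M$,
$$H(t^k)+\varepsilon_k\mathbb E\succeq0,\qquad\varepsilon_k\to0,\qquad\psi(t^k)\le M(1+\|t^k\|). \tag{12}$$
Suppose the contrary. Passing to a subsequence, we have $\|t^k\|\to\infty$ and $t^k/\|t^k\|\to\tau\in0^+T$, with $\|\tau\|=1$.

Since $\deg\psi\le3$, we can write $H(t)=H_0+H_1(t)$ with $H_1$ linear in $t$. Taylor's formula gives
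$$\begin{aligned}\psi(t)-\psi(0)-\nabla\psi(0)^\top t&=\tfrac12t^\top H_0t+\tfrac16t^\top H_1(t)t\\&=\tfrac13t^\top H_0t+\tfrac16t^\top H(t)t .\end{aligned}\tag{13}$$

Dividing the matrix inequality in (12) by $\|t^k\|$ and passing to the limit gives $H_1(\tau)\succeq0$. Dividing the first line of (13) at $t=t^k$ by $\|t^k\|^3$ and using (12) gives $\tau^\top H_1(\tau)\tau\le0$. Hence $H_1(\tau)\tau=0$. By symmetry of the third derivatives,
$$\tau^\top H_1(t)\tau=t^\top H_1(\tau)\tau=0\quad\forall t\in\mathbb R^p.$$
Thus $\tau^\top H(t)\tau$ is the constant $\gamma=\tau^\top H_0\tau$.

By (12), $\gamma\ge-\varepsilon_k$ for every $k$, so $\gamma\ge0$. On the other hand, (12) and the second line of (13) give
$$\tfrac13(t^k)^\top H_0t^k\le M(1+\|t^k\|)-\psi(0)-\nabla\psi(0)^\top t^k+\tfrac16\varepsilon_k\|t^k\|^2 .$$
Dividing by $\|t^k\|^2$ and passing to the limit gives $\gamma\le0$. So $\gamma=0$, which is excluded in Situation II. This proves boundedness.

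Now put
$$C_+=\{t\in T:H(t)\succeq0\},\qquad E=\bigcup_FE_F,\qquad C=C_+\cup\bigcup_FC_F,$$
where $F$ runs over the facets. The set $C_+$ is closed. It has property (i) by the boundedness just proved, with $\varepsilon_k=0$. Hence $C$ has property (i).

To prove (ii), let $u^\top\tau\le b(\tau)$ for all $\tau\in E$. Let $\mu$ be the infimum of $\psi_u$ over the boundary of $T$, with $\mu=+\infty$ if the boundary is empty. By (11), if the boundary is nonempty, then $\mu$ is attained in $C$. So we are done if $\psi_u\ge\mu$ on $T$.

Otherwise, choose $\bar t\in T$ with $\psi_u(\bar t)<\mu$. Since $\psi$ has an affine minorant on $T$, the function $\psi_u(t)+\|t\|^2/k$ has a minimizer $t^k$ over $T$. It satisfies
$$\psi_u(t^k)\le\psi_u(t)+\|t\|^2/k\qquad\forall t\in T. \tag{14}$$
Taking $t=\bar t$ shows that $\psi_u(t^k)<\mu$ for large $k$. For those $k$, the point $t^k$ is interior, and the second order necessary condition gives $H(t^k)+(2/k)\mathbb E\succeq0$. Also, by (14),
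$$\psi(t^k)\le u^\top t^k+\psi_u(\bar t)+\|\bar t\|^2 .$$
So (12) holds, and the sequence is bounded. Any of its limit points lies in $C_+$ and, by (14), minimizes $\psi_u$ over $T$. This proves (ii). $\square$
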